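\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{times,amsmath,amssymb}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rms}{rms}
\DeclareMathOperator{\sd}{sd}
\newcommand{\bs}{\boldsymbol}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\title{\LARGE \bf Self-Tuning Distributed Observers for Second-Order Multi-vehicle Systems in Arbitrary Bearing-Persistently Exciting Formations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies distributed estimation of the positions and velocities of double-integrator vehicles that measure accelerations and bearings in a common frame, when a single leader measures its position. For labeled vehicles on a fixed undirected communication graph, we construct an observer whose error is uniformly globally exponentially stable if and only if the formation is \textit{Bearing Persistently Exciting} (BPE). The rate can be prescribed and the gains remain bounded. The design uses neither the number of vehicles nor the excitation constants, and it places no condition on individual bearings. For intermittent undirected links and known excitation window $T$ and level $\mu$, an observer of minimal order attains the rate $\mu/(32T)$. For small $\mu$, this is optimal up to a constant factor among deterministic distributed observers with bounded overshoot. With a common clock and piecewise constant links, a randomized supervisor almost surely attains the rate $\mu/(256T)$ along any given BPE motion, without knowing $T$ or $\mu$. The first observer also yields local exponential tracking, at a prescribed rate, of BPE reference formations whose neighbors stay separated.
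\end{abstract}

\section{INTRODUCTION}
Vehicles that operate without satellite navigation can often measure the directions to their neighbors with cameras and their own accelerations with inertial sensors. To fly in formation, each of them has to turn these data into a position and a velocity, using only local communication.

Constant bearings determine a bearing rigid formation up to translation and scale \cite{zhao}. Motion can remove both the scale ambiguity and the need for rigidity. This is captured by the notion of a \textit{Bearing Persistently Exciting} (BPE) formation \cite{relaxed}, under which first-order vehicles with known velocities can be localized in a distributed way \cite{relaxed,loria}.

Tang, Fidan, Johansson, M{\aa}rtensson and Hamel \cite{source} treated second-order vehicles with unknown velocities. Their centralized Riccati observer \cite[Thm.~1]{source} is globally exponentially stable on every BPE formation. Their decentralized observer \cite[Thm.~2]{source} needs more: every bearing must be either persistently exciting (PE) or constant, and the vehicles must know which. A BPE formation need not contain a single bearing of either kind (Section~\ref{sec:ex}).

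The closest subsequent work is that of De Carli, Bastianello and Dimarogonas \cite{decarli}. They use exponential forgetting to keep the information matrix of a Kalman-like observer sparse, and they compute the correction with a distributed solver. Under uniform observability, they prove uniform exponential stability by a two-time-scale argument in which the solver is the fast subsystem. How fast a solver must be depends on the conditioning of a network-wide matrix, which no vehicle knows. Bouazza, Tang, Berkane and Hamel \cite{bouazza} obtain prescribed rates in bearing formation control, on acyclic graphs, with an excitation condition at each follower and, for double integrators, with measured relative velocities. The observers of \cite{huang} assume observability at each node and store the whole network state at every agent. For time-invariant plants, error-driven adaptation of the coupling gains gives asymptotic convergence \cite{wang}.

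This paper gives three observers for labeled vehicles with undirected links, a common frame and one leader.
\begin{enumerate}
\item With permanent communication links, a deterministic observer converges at any prescribed exponential rate, with bounded gains, on \emph{every} BPE formation (Theorem~\ref{thm:main}, the main result). Its only design parameter is the rate, its state dimension per edge is independent of the network, and BPE is also necessary. This removes both extra hypotheses of \cite[Thm.~2]{source}, and no time-scale separation has to be arranged in advance.
\item With intermittent links and known excitation constants $(T,\mu)$, an observer that stores only the estimates attains the rate $\mu/(32T)$ (Theorem~\ref{thm:min}). For small $\mu$, this order is optimal among deterministic distributed observers with bounded overshoot (Proposition~\ref{prop:lower}).
\item With piecewise constant links and a common clock, a randomized supervisor almost surely recovers that rate within a factor of eight, along any given BPE motion, without knowing $(T,\mu)$ (Theorem~\ref{thm:rand}).
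\end{enumerate}
To our knowledge, these guarantees are new.

Several ingredients are borrowed. The sparse information filter is that of \cite{decarli} and of the continuous-time precursor described there; filtered Gramians go back to \cite{kreis}. Dead-zone gain adaptation comes from $\lambda$-tracking \cite{ilchmann}, and switching through a list of candidates from \cite{fu}. Gains depending only on $(T,\mu)$ were found for the double integrator with scalar excitation in \cite{chaillet}, and worst-case rates of first-order PE flows in \cite{chitour}. Our lower bound adapts the moving-hub networks of \cite{kovalev}. The new step behind Theorem~\ref{thm:main} is to adapt the gains on a fictitious motion known to the vehicles. We show that tracking this one motion certifies a matrix inequality that covers all error directions.

Section II recalls BPE formations and Section III states the problem. Section IV contains the observers and their analysis. Section V treats tracking control, Section VI gives an example, and Section VII concludes.

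\section{Preliminaries}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\bs 1_n$ for the vector of ones, and $\pi_g=I_d-gg^\top$ for a unit vector $g\in\mathbb R^d$. Bold letters denote vectors stacked agent by agent. A linear system is uniformly globally exponentially stable (UGES) with rate $\lambda$ and overshoot $K$ if its transition matrix satisfies $\|\Phi(t,s)\|\le Ke^{-\lambda(t-s)}$ for all $t\ge s\ge0$.

\subsection{Graph Theory}
Let $\mathcal G=(\mathcal V,\mathcal E)$ be an undirected graph on $\mathcal V=\{1,\dots,n\}$, $n\ge2$, with neighbor sets $\mathcal N_i$. Agent $i$ has position $p_i\in\mathbb R^d$, $d\ge2$, and $g_{ij}=(p_j-p_i)/\|p_j-p_i\|$ is the bearing of $j$ from $i$. Agent 1 is the leader.

Each edge has a measurable weight $a_{ij}(t)=a_{ji}(t)\ge0$. The edge is \emph{active} when $a_{ij}(t)>0$, which requires $p_i\neq p_j$. A weight $a_{10}(t)\ge0$ is positive when the leader measures its position. We normalize by
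\[
\textstyle\sum_{j\in\mathcal N_i}a_{ij}\le\frac14,\qquad a_{10}\le\frac12 .
\]
For example, one may take $a_{ij}=1/(4\max\{|\mathcal N_i|,|\mathcal N_j|\})$. Add a virtual node $0$, at which all vectors are zero, and set $\bar{\mathcal N}_1=\mathcal N_1\cup\{0\}$ and $\bar{\mathcal N}_i=\mathcal N_i$ for $i>1$. Let $Q_{10}=a_{10}I_d$, $Q_{ij}=a_{ij}\pi_{g_{ij}}$ on active edges, and $Q_{ij}=0$ on inactive ones. The grounded bearing Laplacian $W(t)$ is defined by
\begin{equation}\label{eq:W}
(W\bs\xi)_i=\sum_{j\in\bar{\mathcal N}_i}Q_{ij}(\xi_i-\xi_j).
\end{equation}
Its quadratic form is $a_{10}\|\xi_1\|^2+\sum_{\mathcal E}(\xi_i-\xi_j)^\top Q_{ij}(\xi_i-\xi_j)$, so $0\le W\le I$.

\subsection{Bearing Persistently Exciting Formation}
\begin{definition}\label{def:bpe}
Let $T\ge1$ and $\mu>0$. The formation is $(T,\mu)$-BPE if
\begin{equation}\label{eq:bpe}
\frac1T\int_t^{t+T}W(s)\,ds\ge\mu I\qquad\text{for all }t\ge0 .
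\end{equation}
It is BPE if this holds for some $(T,\mu)$.
\end{definition}

Requiring $T\ge1$ is no restriction, since $T$ may be replaced by a multiple. Let $L$ and $L_B$ be the matrices \eqref{eq:W} with $Q_{10}=0$ and with $Q_{ij}=I_d$ and $Q_{ij}=\pi_{g_{ij}}$, respectively.

\begin{lem}\label{lem:bpe}
If \eqref{eq:bpe} holds, then $\mu\le1/(2n)$, and every cut of $\mathcal V$ is crossed by an active edge at some time in every interval of length $T$. For constant positive weights, Definition~\ref{def:bpe} is equivalent to the definition in \cite{relaxed,source}: $\mathcal G$ is connected and $\frac1T\int_t^{t+T}L_B\ge\mu_0L$ for some $T,\mu_0>0$ and all $t$.
\end{lem}
\begin{proof}
Let $\omega$ be a unit vector. Testing \eqref{eq:bpe} on $\bs 1_n\otimes\omega$ gives $n\mu\le1/2$. Testing it on the vector equal to $0$ on the leader's side of a cut and to $\omega$ on the other side gives the second claim. Testing it on $\bs\xi-\bs 1_n\otimes\xi_1$ gives $\frac1T\int L_B\ge\mu L/\|L\|$. Conversely, the form $\|\xi_1\|^2+\mu_0\bs\xi^\top L\bs\xi$ is positive definite on a connected graph.
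\end{proof}

\section{Problem formulation}
The vehicles obey $\dot p_i=v_i$, $\dot v_i=u_i$, with locally bounded $u_i$. With $x_i=(p_i,v_i)$, set
\[
A=\begin{bmatrix}0&I_d\\0&0\end{bmatrix},\quad B=\begin{bmatrix}0\\I_d\end{bmatrix},\quad C=\begin{bmatrix}I_d&0\end{bmatrix}.
\]
The same letters denote $I_n\otimes A$, $I_n\otimes B$ and $I_n\otimes C$ on stacked vectors. Note that $\|A+A^\top\|=\|A\|=1$ and $e^{sA}=I+sA$. Since $\pi_{g_{ij}}(p_i-p_j)=0$, we have
\begin{equation}\label{eq:plant}
\dot{\bs x}=A\bs x+B\bs u,\qquad \bs y=W(t)C\bs x,
\end{equation}
where $y_1=a_{10}p_1$ and $y_i=0$ for $i>1$.

\begin{assumption}\label{ass:meas}
Agent $i$ knows its label $i$, its acceleration $u_i$, and the weights and bearings of its active edges, in a common inertial frame. The leader knows $a_{10}$ and $y_1$.
\end{assumption}
\begin{assumption}[Permanent links]\label{ass:perm}
Neighbors in $\mathcal G$ can communicate at all times.
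\end{assumption}
\begin{assumption}[Intermittent links]\label{ass:int}
Neighbors can communicate only while their edge is active.
\end{assumption}

Under Assumption~\ref{ass:meas} and one of the other two, the problem is to compute $\hat x_i=(\hat p_i,\hat v_i)$ at agent $i$ so that $\bs\delta=\hat{\bs x}-\bs x$ decays exponentially on every BPE formation. Positions and velocities are not assumed bounded.

\section{Bearing-based localization and velocity estimation}
\subsection{Permanent links: a prescribed rate}
Fix the desired rate $\lambda>0$, and put $\alpha=\max\{4,\lambda+1\}$ and $h=1/\alpha\le1/4$. For each $j\in\bar{\mathcal N}_i$, agent $i$ integrates
\begin{equation}\label{eq:Sij}
\dot S_{ij}=-\alpha S_{ij}-A^\top S_{ij}-S_{ij}A+C^\top Q_{ij}C
\end{equation}
from $S_{ij}(0)=0$. Define the symmetric matrix $S$ by $(S\bs\xi)_i=\sum_{j\in\bar{\mathcal N}_i}S_{ij}(\xi_i-\xi_j)$. The estimator, with arbitrary initial values, is
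\begin{equation}\label{eq:obs}
\begin{aligned}
\dot b_i&=-(\alpha I+A^\top)b_i+C^\top y_i+(SB\bs u)_i,\\
\dot{\hat x}_i&=A\hat x_i+Bu_i-\gamma_i^2\big((S\hat{\bs x})_i-b_i\big).
\end{aligned}
\end{equation}

The scalar gains $\gamma_i$ are generated as follows. Let $\bs\beta(t)\in\mathbb R^{2dn}$ have components $\sqrt2\sin(2\pi\alpha mt+\varphi_m)$, $m=1,\dots,2dn$, with arbitrary phases $\varphi_m$. Agent $i$ produces its block $\beta_i$ from its label alone. On every interval of length $h$, the mean of $\bs\beta$ is $0$ and the mean of $\bs\beta\bs\beta^\top$ is $I$. With $\zeta_i(0)=0$ and $\gamma_i(0)=1$, set
\begin{equation}\label{eq:gain}
\begin{aligned}
\dot\zeta_i&=-A^\top\zeta_i+\gamma_i(S\bs z)_i,\qquad z_i=\beta_i-\zeta_i,\\
\dot\gamma_i&=\phi_i+\max_{j\in\mathcal N_i\cup\{i\}}(\gamma_j-\gamma_i),\\
\phi_i&=\min\{1,\max\{0,\,i\|z_i\|-\tfrac18\}\}.
\end{aligned}
\end{equation}
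Agent $i$ thus stores $6d+1$ numbers and one symmetric $2d\times2d$ matrix per edge. It transmits $(\hat x_i,u_i,z_i,\gamma_i)$.

Let $\Gamma=\diag(\gamma_iI_{2d})$, which commutes with $A$ and $A^\top$, and let $\underline\gamma=\min_i\gamma_i$ and $\bar\gamma=\max_i\gamma_i$. Each $\gamma_i$ is nondecreasing. The maximum in \eqref{eq:gain} vanishes at an agent with the largest gain, so
\begin{equation}\label{eq:gbar}
\dot{\bar\gamma}\le\max_i\phi_i\le1\quad\text{almost everywhere}.
\end{equation}
Given the gains, the other equations are linear, so solutions exist for all time. From \eqref{eq:Sij},
\begin{equation}\label{eq:S}
\dot S=-\alpha S-A^\top S-SA+C^\top WC .
\end{equation}
With $\bs\varepsilon=\bs b-S\bs x$, equations \eqref{eq:plant}, \eqref{eq:obs} and \eqref{eq:S} give
\begin{equation}\label{eq:err}
\dot{\bs\delta}=(A-\Gamma^2S)\bs\delta+\Gamma^2\bs\varepsilon,\qquad
\dot{\bs\varepsilon}=-(\alpha I+A^\top)\bs\varepsilon .
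\end{equation}
The gains do not depend on the estimates, so \eqref{eq:err} is a linear system. If $\bs b(0)=0$, then $\bs\varepsilon\equiv0$.

In the next three lemmas the formation is $(T,\mu)$-BPE, and a \emph{constant} is a number depending only on $(n,d,T,\mu,\lambda)$.

\begin{lem}\label{lem:S}
One has $0\le S(t)\le I$. If $\bs\xi(s)=e^{(s-t)A}\bs\xi$, then for $0\le s\le t$,
\begin{equation}\label{eq:back}
\|S(s)\bs\xi(s)\|^2\le e^{\alpha(t-s)}\bs\xi^\top S(t)\bs\xi .
\end{equation}
Moreover, $S(t)\ge\sigma I$ for $t\ge t_0$, where $t_0=T+4T/\sqrt\mu$ and $\sigma=\mu e^{-\alpha t_0}/5$.
\end{lem}
\begin{proof}
Let $\bs q$ and $\bs w$ be the position and velocity parts of $\bs\xi$. By \eqref{eq:S},
\[
\bs\xi^\top S(t)\bs\xi=\int_0^te^{-\alpha s}\|W^{1/2}(t-s)(\bs q-s\bs w)\|^2ds .
\]
Hence $0\le S\le(\alpha^{-1}+2\alpha^{-3})I\le I$. Also by \eqref{eq:S}, the function $e^{\alpha s}\bs\xi(s)^\top S(s)\bs\xi(s)$ is nondecreasing. Together with $S^2\le S$, this gives \eqref{eq:back}.

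Let $t\ge t_0$ and $a=4T/\sqrt\mu$. Let $R$ be the larger of the root mean squares of $\|W^{1/2}(t-s)(\bs q-s\bs w)\|$ over $s\in[0,T]$ and over $s\in[a,a+T]$. By \eqref{eq:bpe} and Minkowski's inequality, both $\sqrt\mu\|\bs q\|$ and $\sqrt\mu\|\bs q-a\bs w\|$ are at most $R+T\|\bs w\|$. Adding the two bounds gives $4T\|\bs w\|\le2R+2T\|\bs w\|$. Thus $T\|\bs w\|\le R$ and $\sqrt\mu\|\bs q\|\le2R$, so $\|\bs\xi\|^2\le5R^2/\mu$. Finally, $\bs\xi^\top S(t)\bs\xi\ge e^{-\alpha t_0}TR^2$.
\end{proof}

\begin{lem}\label{lem:bound}
There are constants $G,Z\ge1$ such that $\bar\gamma(t)\le G$ and $\|\bs z(t)\|\le Z$ for all $t\ge0$.
\end{lem}
\begin{proof}
Let $F$ be a constant bounding $\|\dot{\bs\beta}+A^\top\bs\beta\|$, and let $U=\bs z^\top\Gamma^{-1}\bs z$. We have
\[
\dot{\bs z}=-A^\top\bs z-\Gamma S\bs z+\dot{\bs\beta}+A^\top\bs\beta .
\]
Since $\Gamma$ is nondecreasing,
\begin{equation}\label{eq:U}
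\dot U\le U-2\bs z^\top S\bs z+2F\sqrt{U/\underline\gamma}.
\end{equation}

We first derive a crude bound. If every $\phi_i<1$, then $\|\bs z\|^2\le(9/8)^2\sum_i i^{-2}<4$. Since $U\le\|\bs z\|^2$, it follows that $\sum_i\dot\gamma_i\ge1$ whenever $U>4$. An interval ending at $t$ on which $U>4$ therefore has length at most $n\bar\gamma(t)$. Now $U(0)\le4dn$, and $\dot U\le2U+F^2$ by \eqref{eq:U}. Hence
\begin{equation}\label{eq:crude}
U(t)\le U_0e^{2n\bar\gamma(t)},\qquad U_0=4dn+F^2 .
\end{equation}

Next, large gains spread. If $j\in\mathcal N_i$ and $s\ge t$, then $\dot\gamma_i(s)\ge\gamma_j(t)-\gamma_i(s)$. Thus $\gamma_i(t+\ln2n)\ge(1-\frac1{2n})\gamma_j(t)$. The graph is connected by Lemma~\ref{lem:bpe}, and $(1-\frac1{2n})^{n-1}\ge\frac12$. Hence
\begin{equation}\label{eq:spread}
\underline\gamma(t+n\ln2n)\ge\bar\gamma(t)/2 .
\end{equation}

Choose a constant $N\ge\max\{t_0+1,\,4/\sigma,\,n\ln2n\}$ so large that
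\[
U_1:=U_0e^{4nN-\sigma N^2/2}+\frac{16F^2}{\sigma^2N^3}\le\frac1{4N(8n)^2}.
\]
Suppose that $\bar\gamma(t_1)=N$ for some $t_1$. By \eqref{eq:gbar}, $t_1\ge t_0$. Put $t_2=t_1+N$ and $t_3=t_2+N$. Then $\bar\gamma(t_2)\le2N$ and $\bar\gamma(t_3)\le3N$, and \eqref{eq:crude} gives $U(t_2)\le U_0e^{4nN}$.

For $t\ge t_2$, \eqref{eq:spread} gives $\underline\gamma\ge N/2\ge2/\sigma$, and Lemma~\ref{lem:S} gives $\bs z^\top S\bs z\ge\sigma\underline\gamma U$. By Young's inequality, the last term of \eqref{eq:U} is at most $\sigma\underline\gamma U/2+2F^2/(\sigma\underline\gamma^2)$. Therefore
\[
\dot U\le-\frac{\sigma N}2U+\frac{8F^2}{\sigma N^2}\qquad(t\ge t_2),
\]
and $U\le U_1$ on $[t_3,\infty)$. On this interval, as long as $\bar\gamma\le4N$, we have $\|\bs z\|^2\le4NU_1\le(8n)^{-2}$. All $\phi_i$ then vanish, and $\bar\gamma$ is constant by \eqref{eq:gbar}. So $\bar\gamma$ never exceeds $G:=3N$. The bound on $\bs z$ follows from \eqref{eq:crude} and $\|\bs z\|^2\le GU$.
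\end{proof}

The next lemma is the key step. By \eqref{eq:back}, a direction in which $S(t)$ is small has been poorly observed throughout the recent past. The signal $\bs\zeta$ cannot have followed $\bs\beta$ in that direction unless the gains were large.

\begin{lem}\label{lem:cert}
There is a constant $M$ such that
\begin{equation}\label{eq:cert}
S(t)\ge\alpha\,\Gamma(t)^{-2}
\end{equation}
for all $t\ge0$ outside a set of measure at most $M$.
\end{lem}
\begin{proof}
Let $\theta=\min\{1/2,\,h/(12Z)^2\}$. Call $t\ge h$ \emph{quiet} if $\sum_i(\gamma_i(t)-\gamma_i(t-h))\le\theta$. The integral of this nonnegative sum over $t\in[h,\infty)$ is at most $hnG$. The times that are not quiet therefore have measure at most $M:=h+hnG/\theta$. We prove \eqref{eq:cert} at a quiet time $t$.

Write $\rms$ and $\sd$ for the root mean square and the standard deviation over $[t-h,t]$. The definition of $\phi_i$ gives $\|z_i\|\le\frac1{8i}+Z\phi_i$ and $\phi_i^2\le\phi_i\le\dot\gamma_i$. Hence
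\begin{equation}\label{eq:rms}
\rms\|\bs z\|\le\frac{\pi}{8\sqrt6}+Z\sqrt{\theta/h}\le\frac14 .
\end{equation}

Fix $\bs\xi$, and put $\varrho=(\bs\xi^\top S(t)\bs\xi)^{1/2}$ and $\bs\eta=\Gamma(t)^{-1}\bs\xi$. For $s\in[t-h,t]$, let
\[
\bs\eta(s)=e^{(s-t)A}\bs\eta,\qquad f(s)=\bs\eta(s)^\top\bs\zeta(s).
\]
Then $\|\bs\eta(s)\|\le\frac54\|\bs\eta\|$ and $\Gamma(t)\bs\eta(s)=e^{(s-t)A}\bs\xi$. By \eqref{eq:gain}, $\dot f=\bs\eta(s)^\top\Gamma(s)S(s)\bs z(s)$. Using \eqref{eq:back} with $\alpha h=1$, and $\|\Gamma(s)-\Gamma(t)\|\le\frac12$, we obtain
\[
|\dot f(s)|\le\big(\sqrt e\,\varrho+\tfrac58\|\bs\eta\|\big)\|\bs z(s)\| .
\]
Since $\sd f\le\int_{t-h}^t|\dot f|$, \eqref{eq:rms} and $h\le1/4$ give
\[
\sd f\le\tfrac h4\sqrt e\,\varrho+\tfrac5{128}\|\bs\eta\| .
\]
On the other hand,
\[
f(s)=\bs\eta^\top\bs\beta(s)+(s-t)(A\bs\eta)^\top\bs\beta(s)-\bs\eta(s)^\top\bs z(s).
\]
The first term has standard deviation exactly $\|\bs\eta\|$. The other two have root mean squares at most $\frac14\|\bs\eta\|$ and $\frac5{16}\|\bs\eta\|$. Thus $\sd f\ge\frac7{16}\|\bs\eta\|$.

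Comparing the two bounds gives $\frac h4\sqrt e\,\varrho\ge\frac38\|\bs\eta\|$. Hence $\varrho^2\ge\frac{9\alpha^2}{4e}\|\bs\eta\|^2\ge\alpha\|\bs\eta\|^2$, which is \eqref{eq:cert}.
\end{proof}

\begin{thm}[Prescribed rate]\label{thm:main}
Let Assumptions~\ref{ass:meas} and \ref{ass:perm} hold, let $\lambda>0$, and consider the observer \eqref{eq:Sij}--\eqref{eq:gain}.
\begin{enumerate}
\item If the formation is $(T,\mu)$-BPE, then the gains satisfy $\gamma_i\le G$, and the error system \eqref{eq:err} is UGES with rate $\lambda$ and overshoot $K$. The numbers $G$ and $K$ depend only on $(n,d,T,\mu,\lambda)$.
\item If \eqref{eq:err} is UGES with any positive rate, then the formation is BPE.
\end{enumerate}
\end{thm}
\begin{proof}
1) The gains are bounded by Lemma~\ref{lem:bound}. Take first $\bs\varepsilon=0$, and let $V=\|\Gamma^{-1}\bs\delta\|^2$. Since $\Gamma$ is nondecreasing and commutes with $A$,
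\[
\dot V\le V-2\bs\delta^\top S\bs\delta .
\]
So $\dot V\le V$ always, and $\dot V\le(1-2\alpha)V$ when \eqref{eq:cert} holds. By Lemma~\ref{lem:cert} and $I\le\Gamma\le GI$, the transition matrix of $A-\Gamma^2S$ has norm at most $Ge^{\alpha M}e^{-(\alpha-1/2)(t-s)}$. Also $\|\bs\varepsilon(t)\|\le e^{-(\alpha-1/2)(t-s)}\|\bs\varepsilon(s)\|$. By variation of constants, the transition matrix of \eqref{eq:err} is bounded by a constant times $(1+t-s)e^{-(\alpha-1/2)(t-s)}$. The claim follows because $\alpha-1\ge\lambda$.

2) Keep $W$, $S$ and $\Gamma$ fixed as functions of time. Then \eqref{eq:obs} is a linear observer with state $(\hat{\bs x},\bs b)$. Its unforced dynamics are those of \eqref{eq:err}, and $\bs y$ enters through a constant matrix. Equation \eqref{eq:err} holds along every solution of the linear model \eqref{eq:plant}. Lemma~\ref{lem:nec} in the Appendix therefore applies.
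\end{proof}

\begin{remark}\label{rem:noise}
Part 1 uses only \eqref{eq:bpe} and the fact that the $Q_{ij}=Q_{ji}$ are measurable, symmetric and satisfy $0\le Q_{ij}\le a_{ij}I$. Suppose that both ends of each edge use the same measured bearing, within an angle $\mu/2$ of the true one. Then the measured $W$ satisfies \eqref{eq:bpe} with level $\mu/2$, so noise cannot make the gains drift. Acceleration errors, errors in $y_1$, and the residuals $Q_{ij}(p_i-p_j)$ enter \eqref{eq:err} additively with bounded coefficients. The error system is thus input-to-state stable with respect to them.
\end{remark}

\begin{remark}
Gains that grow without bound would also give the rate $\lambda$. The point of \eqref{eq:gain} is that the gains stay bounded although no agent knows how large they need to be. The bounds $G$ and $K$ obtained above are very conservative.
\end{remark}

\subsection{Intermittent links: the optimal order of the rate}
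Under Assumption~\ref{ass:int}, the matrices $S_{ij}$ cannot be used while a link is down. We use instead the observer of minimal order
\begin{equation}\label{eq:min}
\begin{aligned}
\dot{\hat p}_i&=\hat v_i-k\big((W\hat{\bs p})_i-y_i\big),\\
\dot{\hat v}_i&=u_i-kr\big((W\hat{\bs p})_i-y_i\big),
\end{aligned}
\end{equation}
which exchanges only position estimates along active edges. Let $\bs\delta_p,\bs\delta_v$ be the position and velocity errors. In the coordinates $\bs q=\bs\delta_p$ and $\bs w=\bs\delta_v/r-\bs\delta_p$,
\begin{equation}\label{eq:qw}
\dot{\bs q}=r(\bs q+\bs w)-kW\bs q,\qquad\dot{\bs w}=-r(\bs q+\bs w).
\end{equation}
Define the norm $\|\bs\delta\|_r=(\|\bs q\|^2+\|\bs w\|^2)^{1/2}$.

\begin{thm}[Minimal order]\label{thm:min}
Let Assumptions~\ref{ass:meas} and \ref{ass:int} hold, and let the formation be $(T,\mu)$-BPE. If $0<k\le1/T$ and $0<r\le k\mu/16$, then
\[
\|\bs\delta(t)\|_r\le1.1\,e^{-r(t-s)/2}\|\bs\delta(s)\|_r,\qquad t\ge s\ge0 .
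\]
In particular, the largest admissible gains give the rate $\mu/(32T)$.
\end{thm}
\begin{proof}
Measure time in units of $T$, starting from $s$. Then \eqref{eq:qw} holds with $\rho=rT$ in place of $r$ and $P=kTW$ in place of $kW$. Here $0\le P\le I$, the integral of $P$ over any unit interval is at least $\nu I$ with $\nu=kT\mu$, and $\rho\le\nu/16\le1/16$. For $V=\|\bs\delta\|_r^2$,
\begin{equation}\label{eq:V}
\dot V=-2\rho V+4\rho\|\bs q\|^2-2\bs q^\top P\bs q\le2\rho V .
\end{equation}
Let $E=\int_0^1\bs q^\top P\bs q$ and $Y=\int_0^1V$. For $t,t'\in[0,1]$, \eqref{eq:qw} gives $\|\bs q(t)-\bs q(t')\|\le\sqrt E+\rho\sqrt{2Y}$. By Minkowski's inequality,
\begin{align*}
\sqrt\nu\,\|\bs q(t)\|&\le\Big(\int_0^1\bs q(t)^\top P(t')\bs q(t)\,dt'\Big)^{1/2}\\
&\le2\sqrt E+\rho\sqrt{2Y}.
\end{align*}
Hence $\nu\|\bs q(t)\|^2\le8E+4\rho^2Y$. Integrating \eqref{eq:V} and using $\rho/\nu\le1/16$,
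\[
V(1)-V(0)\le-2\rho Y+(2E+\rho^2Y)-2E\le-\tfrac{31}{16}\rho Y .
\]
Also $Y\ge e^{-2\rho}V(1)\ge\frac78V(1)$. Thus $V(0)\ge(1+\frac32\rho)V(1)\ge e^\rho V(1)$. Iterate this bound, and use \eqref{eq:V} on the last incomplete interval. The result is $V(t)\le e^{3\rho}e^{-\rho t}V(0)$, and $e^{3/32}<1.1$.
\end{proof}

For the converse, call an observer \emph{distributed} if its initial estimates are given independently of the measurements, and if a measurement can affect $\hat x_i(t)$ only by traveling to $i$, by time $t$, along active edges in chronological order. The observer may be nonlinear, have unlimited memory and bandwidth, and know the link schedule.

\begin{prop}\label{prop:lower}
Let $T\ge1$ and $\mu\le1/1536$. Suppose that a deterministic distributed observer satisfies $\|\bs\delta(t)\|\le Ke^{-\lambda t}\|\bs\delta(0)\|$ on all $(T,\mu)$-BPE formations under Assumption~\ref{ass:int}, in the Euclidean norm or in some norm $\|\cdot\|_r$. Then
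\[
\lambda\le1536\,\ln(2K)\,\mu/T .
\]
\end{prop}
\begin{proof}
Let $l=\lfloor1/(384\mu)\rfloor\ge4$, $n=2l$ and $a_{10}=1/2$. Divide time into rounds of length $T/2$, whose hubs $m$ run cyclically through $2,\dots,n$. In the first half of a round, the active edges join $m$ to all $j>m$. In the second half, they join $m$ to all $j<m$. The weights are $a_{1m}=1/8$ and $a_{jm}=1/(8n)$ for $j\ne1$.

Let $p_i(t)=i\,\omega(t)+o$, where $o\in\mathbb R^d$ and the unit vector $\omega$ makes one uniform turn in a fixed plane in each half round. The mean of $\pi_\omega$ over a half round is at least $I/2$. So the integral of $\bs\xi^\top W\bs\xi$ over a round is at least
\[
\frac T{64}\Big(\|\xi_1\|^2+\|\xi_m-\xi_1\|^2+\frac1n\sum_{j\ne1}\|\xi_j-\xi_m\|^2\Big).
\]
This is at least $T\|\bs\xi\|^2/(192n)\ge\mu T\|\bs\xi\|^2$. Every interval of length $T$ contains a round, so the formation is $(T,\mu)$-BPE.

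Only the leader's position measurement depends on $o$. By induction, at the end of the first round with hub $m$ this measurement has reached no agent $j>m$. At $t_1=(l-1)T/2\ge T/(1536\mu)$, the estimates of agents $l+1,\dots,2l$ are therefore the same for $o$ and for $-o$. For one of the two signs, the parallelogram law gives $\|\bs\delta_p(t_1)\|\ge\sqrt l\,\|o\|$. In either norm, the initial error is at most $2\sqrt l\,\|o\|+O(1)$ as $\|o\|\to\infty$. Hence $Ke^{-\lambda t_1}\ge1/2$.
\end{proof}

We now remove the need to know $(T,\mu)$ in Theorem~\ref{thm:min}. A \emph{candidate} is a pair of integers $c=(l,l')$ with $l\ge5$ and $0\le l'\le l$. Candidates are ordered lexicographically, and each defines
\[
r=2^{-l},\quad k=2^{-l'},\quad D=d/r,\quad\tau=(16/r)\ln D .
\]
Agent $i$ holds a candidate $c_i(t)$, initially $(\lceil\log_2(32i)\rceil,0)$. With the corresponding gains it runs \eqref{eq:min}, together with its block of a separate copy of \eqref{eq:qw}, called the \emph{probe}. Probe values start at zero and are exchanged along active edges. At each instant the following rules are applied in order, with $\tau$ and $D$ those of the agent's current candidate.
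\begin{enumerate}
\item If the time is a multiple of $\tau$, an agent that has held its candidate for at least $2\tau$ tests its probe. If one of its $2d$ coordinates exceeds $D^{-7}$ in modulus, the test fails and the agent moves to the next candidate.
\item Agents connected by active edges adopt the largest of their candidates.
\item If the time is a multiple of $\tau$, the agent redraws its probe coordinates, independently and uniformly in $[-1,1]$.
\end{enumerate}

\begin{thm}[Self-tuned gains]\label{thm:rand}
Let Assumptions~\ref{ass:meas} and \ref{ass:int} hold, and let the agents share a clock. Suppose that the set of active edges is right-continuous and changes finitely often on bounded intervals, that $W(\cdot)$ does not depend on the random draws, and that the formation is $(T,\mu)$-BPE. Then the gains change finitely often, and
\[
\|\bs\delta(t)\|\le K_0^{1+J}e^{-\mu(t-s)/(256T)}\|\bs\delta(s)\|,\quad t\ge s\ge0 .
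\]
Here $K_0$ depends only on $(n,d,T,\mu)$. The random integer $J$ is almost surely finite, and $J=0$ with probability at least $0.999$.
\end{thm}
\begin{proof}
Let $c^*$ be the candidate with $k^*\in(\frac1{2T},\frac1T]$ and $r^*\in(k^*\mu/32,\,k^*\mu/16]$. Then $r^*>\mu/(64T)$, and $1/r^*\ge32nT$ by Lemma~\ref{lem:bpe}. So all initial candidates are at most $c^*$, and $\tau^*\ge nT$. By Lemma~\ref{lem:bpe} and rule 2, if some agent holds a candidate at least $c$ at time $t$, then all agents do at time $t+(n-1)T$.

\emph{No agent passes $c^*$.} At the first time this happened, an agent that had held $c^*$ for $2\tau^*$ would fail a test. All agents would then have held $c^*$ during the preceding period of length $\tau^*$, and would have redrawn their probes at its start. By Theorem~\ref{thm:min}, the probe would have norm at most $1.1\sqrt{2dn}\,D^{-8}\le D^{-7}$, since $D\ge32dn$. So the test would not fail, a contradiction. In particular, the gains change finitely often.

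\emph{Bad epochs are detected.} Call $[m\tau,(m+1)\tau]$ a \emph{tested epoch} of $c$ if all agents hold $c$ on $[(m-1)\tau,m\tau]$. This is decided before the draws at time $m\tau$. All agents then keep $c$ until $(m+1)\tau$ and test at that time. Because agent $n$ holds $c$, we have $D\ge32dn$ and $l\ge6$.

Let $\Phi$ be the transition matrix of \eqref{eq:qw} over the epoch; it is deterministic. Call the epoch \emph{bad} if $\|\Phi\|>D^{-4}=e^{-r\tau/4}$. Some entry then satisfies $|\Phi_{ab}|>D^{-4}/(2dn)\ge D^{-5}$. Given all the other draws, coordinate $a$ can pass the test only if draw $b$ lies in an interval of length $2D^{-2}$. So a bad tested epoch is passed with conditional probability at most $D^{-2}$.

After a failed test, $c$ has no further tested epochs. Thus the number $J_c$ of passed bad tested epochs of $c$ satisfies $\Pr(J_c\ge m)\le D^{-2m}$. The sum $J=\sum_{c\le c^*}J_c$ is almost surely finite, and
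\[
\Pr(J>0)\le\sum_{l\ge6}(l+1)d^{-2}4^{-l}<10^{-3}.
\]

\emph{Decay.} Let $n_*$ be the number of candidates up to $c^*$. The time axis splits into at most $n_*$ intervals on which $\max_ic_i$ is constant. Each of them, except for a part of length at most $nT+3\tau\le4\tau^*$, is a union of consecutive passed tested epochs. Hence $[s,t]$ consists of at most $n_*+J$ runs of consecutive tested epochs that are not bad, and a remainder of length at most $(4n_*+J+2)\tau^*$.

On a run of length $\ell$, the norm $\|\bs\delta\|_r$ is multiplied by at most $e^{-r\ell/4}\le e^{-\mu\ell/(256T)}$. For $r^*\le r\le1$, this norm is equivalent to the Euclidean norm, with constants depending only on $r^*$. On the remainder all gains are at most $1$, so $\|\bs\delta\|$ grows at rate at most $3$. Multiplying these bounds proves the theorem.
\end{proof}

\section{Observer-based control}
In closed loop, the bearings change with the tracking error, so a bearing that is constant in the reference formation is in general not constant in the actual one. Theorem~\ref{thm:main} is unaffected by this. Let $\dot p_i^*=v_i^*$ and $\dot v_i^*=u_i^*$ describe a reference motion, whose $i$th component is known to agent $i$. Put $\tilde{\bs x}=\bs x-\bs x^*$.

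\begin{assumption}\label{ass:des}
The weights are constant and positive, the reference formation is $(T,\mu)$-BPE, and $\|p_j^*-p_i^*\|\ge\ell>0$ on all edges at all times.
\end{assumption}

\begin{prop}\label{prop:ctrl}
Under Assumptions~\ref{ass:meas}, \ref{ass:perm} and \ref{ass:des}, apply the observer \eqref{eq:Sij}--\eqref{eq:gain} and the controller
\[
u_i=u_i^*-\alpha^2(\hat p_i-p_i^*)-2\alpha(\hat v_i-v_i^*).
\]
Let $X=(\tilde{\bs x},\bs\delta,\bs\varepsilon)$. There are $\rho,K'>0$, depending only on $(n,d,T,\mu,\lambda,\ell)$, such that if $\|X(0)\|\le\rho$, then neighbors never collide, the actual formation is BPE, and
\[
\|X(t)\|\le K'e^{-\lambda(t-s)}\|X(s)\|,\qquad t\ge s\ge0 .
\]
\end{prop}
\begin{proof}
Let $[0,t_1)$ be the maximal interval on which $\|\tilde{\bs p}\|<\mu\ell/8$. There, neighbors are separated and
\[
\|\pi_{g_{ij}}-\pi_{g_{ij}^*}\|\le\|\tilde p_j-\tilde p_i\|/\ell\le\mu/4 .
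\]
So $\|W-W^*\|\le\mu/2$, where $W^*$ is the matrix of the reference formation. Extend the $Q_{ij}$ beyond $t_1$ by their reference values. The extended $W$ satisfies \eqref{eq:bpe} with level $\mu/2$. By Theorem~\ref{thm:main}, Remark~\ref{rem:noise} and causality, $(\bs\delta,\bs\varepsilon)$ decays on $[0,t_1)$ at rate $\lambda$, with an overshoot independent of $t_1$. Moreover,
\[
\ddot{\tilde{\bs p}}+2\alpha\dot{\tilde{\bs p}}+\alpha^2\tilde{\bs p}=-\alpha^2\bs\delta_p-2\alpha\bs\delta_v ,
\]
and $\alpha>\lambda$. The stated bound therefore holds on $[0,t_1)$, with some $K'\ge1$ independent of $t_1$. For $\rho=\mu\ell/(16K')$ it gives $\|\tilde{\bs p}\|\le\mu\ell/16$ on $[0,t_1)$, so $t_1=\infty$.
\end{proof}

Like \cite[Prop.~1]{source}, this result is local. It adds a prescribed rate and needs no classification of the bearings.

\section{Example}\label{sec:ex}
Place three vehicles at the vertices of a nondegenerate triangle, with all three edges permanently active and constant positive weights. Time is divided into stages $m=1,2,\dots$ of duration $m$. In stage $m$, vehicle $1+(m\bmod3)$ goes $m$ times around a fixed small circle through its vertex. Each loop has the same smooth time profile, lasts one time unit, and starts and ends at rest. The other two vehicles stand still.

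Every interval of length $2$ contains a full loop. During that loop both bearings at the moving vehicle vary, so the integrals of their projectors are positive definite. These two edges span the graph, and there are only three kinds of loop. The formation is therefore BPE.

However, every bearing is constant on arbitrarily long intervals, so none is PE, and every bearing varies, so none is constant. The decentralized result \cite[Thm.~2]{source} does not apply. Theorem~\ref{thm:main} gives global convergence at any chosen rate.

\section{Conclusion}
With labeled vehicles and permanent undirected links, the BPE condition alone suffices for distributed position and velocity estimation at a prescribed exponential rate, with bounded gains and no network-wide constants. With intermittent links, the best worst-case rate at bounded overshoot has order $\mu/T$ for small $\mu$. A minimal-order observer attains this order when $(T,\mu)$ is known. With a common clock and piecewise constant links, a randomized supervisor attains it almost surely when $(T,\mu)$ is unknown, at the price of a larger, random overshoot. We have not determined the optimal overshoot in Theorem~\ref{thm:main}, nor whether Theorem~\ref{thm:rand} has a deterministic counterpart with the same memory.

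\appendix
The following necessity argument is classical in spirit \cite{anderson}.

\begin{lem}\label{lem:nec}
Consider a linear observer
\[
\dot\chi=A_o(t)\chi+B_o(t)\bs u+K_o(t)\bs y,\qquad\hat{\bs p}=C_o\chi ,
\]
with $K_o$ bounded and $\dot\chi=A_o\chi$ UGES. If $\hat{\bs p}-C\bs x\to0$ along every solution of the linear model \eqref{eq:plant}, then \eqref{eq:bpe} holds for some $(T,\mu)$.
\end{lem}
\begin{proof}
Take $\bs x\equiv C^\top\bs\xi$, $\bs u=0$ and $\chi(0)=0$. Then $\hat{\bs p}(t)$ is linear in $\bs\xi$ and tends to $\bs\xi$. So there is $t_1\ge1$ such that, for all unit vectors $\bs\xi$ and all $t\ge t_1$,
\[
\frac12\le\|\hat{\bs p}(t)\|\le K\int_0^te^{-\lambda(t-s)}\|W(s)\bs\xi\|\,ds ,
\]
with $K,\lambda>0$ independent of $\bs\xi$ and $t$. Choose $T\ge t_1$ with $Ke^{-\lambda T}/\lambda\le1/4$. Since $W^2\le W\le I$, the Cauchy--Schwarz inequality gives, for all $t\ge T$,
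\[
\frac14\le K\Big(T\int_{t-T}^t\bs\xi^\top W(s)\bs\xi\,ds\Big)^{1/2}.
\]
This is \eqref{eq:bpe} with $\mu=(4KT)^{-2}$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{zhao} S. Zhao and D. Zelazo, ``Localizability and distributed protocols for bearing-based network localization in arbitrary dimensions,'' \emph{Automatica}, vol.~69, 2016.
\bibitem{relaxed} Z. Tang, R. Cunha, T. Hamel, and C. Silvestre, ``Relaxed bearing rigidity and bearing formation control under persistence of excitation,'' \emph{Automatica}, vol.~141, 2022.
\bibitem{loria} Z. Tang and A. Lor\'ia, ``Localization and tracking control of autonomous vehicles in time-varying bearing formation,'' \emph{IEEE Control Syst. Lett.}, vol.~7, 2023.
\bibitem{source} Z. Tang, B. Fidan, K. H. Johansson, J. M{\aa}rtensson, and T. Hamel, ``Observer-based control of second-order multi-vehicle systems in bearing-persistently exciting formations,'' in \emph{Proc. IEEE CDC}, 2024, arXiv:2409.08675.
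\bibitem{decarli} N. De Carli, N. Bastianello, and D. V. Dimarogonas, ``ADMM-based distributed Kalman-like observer with applications to cooperative localization,'' arXiv:2604.21608, 2026.
\bibitem{bouazza} T. Bouazza, Z. Tang, S. Berkane, and T. Hamel, ``Leader-follower formation control with prescribed convergence rates under bearing persistence of excitation,'' arXiv:2609.19106, 2026.
\bibitem{huang} S. Huang, H. Jiang, C. Zhao, P. Cheng, and J. Wu, ``Fully distributed state estimation for multi-agent systems and its application in cooperative localization,'' arXiv:2509.18292, 2025.
\bibitem{wang} L. Wang, J. Liu, B. D. O. Anderson, and A. S. Morse, ``Split-spectrum based distributed state estimation for linear systems,'' arXiv:2210.01232, 2022.
\bibitem{kreis} G. Kreisselmeier, ``Adaptive observers with exponential rate of convergence,'' \emph{IEEE Trans. Autom. Control}, vol.~22, 1977.
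\bibitem{ilchmann} A. Ilchmann and E. P. Ryan, ``Universal $\lambda$-tracking for nonlinearly-perturbed systems in the presence of noise,'' \emph{Automatica}, vol.~30, 1994.
\bibitem{fu} M. Fu and B. R. Barmish, ``Adaptive stabilization of linear systems via switching control,'' \emph{IEEE Trans. Autom. Control}, vol.~31, 1986.
\bibitem{chaillet} A. Chaillet, Y. Chitour, A. Lor\'ia, and M. Sigalotti, ``Uniform stabilization for linear systems with persistency of excitation: the neutrally stable and the double integrator cases,'' \emph{Math. Control Signals Systems}, vol.~20, 2008.
\bibitem{chitour} Y. Chitour, P. Mason, and D. Prandi, ``Worst exponential decay rate for degenerate gradient flows subject to persistent excitation,'' arXiv:2006.02935, 2020.
\bibitem{kovalev} D. Kovalev, E. Gasanov, A. Gasnikov, and P. Richt\'arik, ``Lower bounds and optimal algorithms for smooth and strongly convex decentralized optimization over time-varying networks,'' in \emph{Proc. NeurIPS}, 2021.
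\bibitem{anderson} B. D. O. Anderson, ``Exponential stability of linear equations arising in adaptive identification,'' \emph{IEEE Trans. Autom. Control}, vol.~22, 1977.
\end{thebibliography}
\end{document}
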